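\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,titlesec}
\usepackage[round]{natbib}
\usepackage[left=3.4cm,right=3.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\titleformat{\section}{\centering\small}{\thesection}{1em}{}
\titleformat{\subsection}{\small\bfseries}{\thesubsection}{1em}{}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\normalsize\bfseries THE SPLIT POINT OF THE INCREMENTS DETECTS THE JUMPS OF A SEMIMARTINGALE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Empirical Cross-over Function is a two-means clustering criterion. Bharath, Pozdnyakov and Dey showed that it changes sign at the cluster of jumps when the data are $n$ increments of a Brownian motion with drift plus Poisson jumps of one fixed size. We prove that, for every semimartingale, a positive jump forces a cross-over within a bounded number of ranks of the largest increment. Conversely, for an It\^o semimartingale with a Brownian part and with bounded, merely measurable volatility and small-jump variance, a path without positive jumps has no cross-over among its $o(n)$ largest increments, whatever its negative jumps. This gives a consistent scale-free test, and repeated splitting recovers finitely many jumps of arbitrary sizes exactly. For jumps of order $\sqrt{\log n/n}$ we find the sharp constants at which the cross-over appears and at which it separates the clusters without error.\\
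\\
{\footnotesize KEYWORDS: Clustering; Cross-over function; Semimartingales; Test for jumps.}
\end{abstract}

\section{INTRODUCTION}

Log prices are commonly modeled by semimartingales, and since \citet{merton} such models have often included jumps. A basic statistical problem is to decide, from observations at $n$ equally spaced times, whether the realized path has jumped. The tests of \citet{BNS} and \citet{AJ} compare power variations, and the null limit theory of the latter takes the volatility to be an It\^o semimartingale. \citet{LM} divide each increment by a local volatility estimate and examine the maximum, while \citet{bibinger} uses gaps between order statistics. Recently \citet{MF} combined the power variation and maximum tests, for an It\^o volatility bounded away from zero, and \citet{barick} proved consistent classification of the increments in a parametric model. The threshold method of \citet{mancini} needs much less regularity. It does need a threshold, in the units of the data and of larger order than $\sqrt{\log n/n}$; see \citet{FLN} for iterative choices based on volatility estimates.

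A different proposal is to let the increments split themselves into two clusters. Building on \citet{hartigan} and \citet{BPDa}, \citet{BPD} took the last zero of the Empirical Cross-over Function (ECF) as the point of division. Their Theorem 3 states that the ECF changes sign between the diffusive increments and the jumps when drift and volatility are constant and the jumps are Poisson, all of the same size $h>0$. They left general semimartingales open. The difficulty is that jumps place the zero at the very end of the sample, whereas the limit theory of \citet{BPDa} is confined to central quantiles. The discussion in that article points out that the ends are delicate even for independent data. We know of no later result on this question.

In this article we settle it. Theorem \ref{main} gives a dichotomy: the last zero is at a bounded number of ranks from the top if the path has a positive jump, and at a number of ranks of order $n$ if it has none. The first half holds for \emph{every} semimartingale, because the ECF of a square-summable sequence must cross zero. The second half asks for no continuity of the volatility, lets it vanish, and allows any leverage and negative jumps of infinite variation. We make no attempt to find the law of the extremes in this generality. We show instead that a martingale without positive jumps cannot leave a gap among its largest increments. Theorem \ref{repeat} shows that repeated splitting finds the jumps exactly. Theorem \ref{sharp} returns to jumps of a common size and determines how small they may be. With a shifted cut-off the criterion detects a single jump within any factor $1+\eps$ of the smallest size that any test can detect under constant volatility, although the volatility is neither estimated nor assumed continuous.

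Section \ref{sec:model} describes the model and Section \ref{sec:ecf} the clustering criterion. Section \ref{sec:test} contains the main theorem and the test. Section \ref{sec:power} treats the limits of the assumptions and the power against small jumps, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{SEMIMARTINGALE MODEL}\label{sec:model}

Let $X$ be a real semimartingale on $[0,1]$, on a filtered space satisfying the usual conditions. Put $I_i=((i-1)/n,i/n]$. We observe
\[
W_i=X_{i/n}-X_{(i-1)/n},\qquad 1\le i\le n.
\]
Let $N\in\{0,1,\dots,\infty\}$ be the number of positive jumps of the path. Let $h_1\ge h_2\ge\cdots$ be their sizes, with $h_j=0$ for $j>N$. For every semimartingale, $\sum_jh_j^2\le[X,X]_1<\infty$ almost surely. Negative jumps are handled by passing to $-X$.

For the statements about paths without positive jumps, $X$ will be an It\^o semimartingale,
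\begin{equation}\label{model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s+(x\ind_{|x|\le1})*(\mu-\nu)_t+(x\ind_{|x|>1})*\mu_t .
\end{equation}
Here $B$ is a Brownian motion, $b$ and $\sigma$ are predictable, and $\mu$ is the jump measure of $X$, with compensator $\nu(dt,dx)=F_t(dx)\,dt$; see \citet[Chapter II]{JS}. Write $\Lambda_t=\sigma_t^2+\int_{|x|\le1}x^2F_t(dx)$. We use the following assumptions.
\begin{description}
\item[$A1$.] $X$ has the form (\ref{model}), and almost surely $\int_0^1b_t^2dt<\infty$ and $\esssup_t\Lambda_t<\infty$.
\item[$A2$.] $\int_0^1\sigma_t^2dt>0$ almost surely.
\item[$A3$.] The paths of $\sigma$ are left-continuous.
\end{description}
The bound in $A1$ may be random, and no independence is assumed among $b,\sigma,F$ and $B$. Assumption $A3$ covers the left limits of any c\`adl\`ag volatility and is used only in Section \ref{sec:small}. The local martingale
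\begin{equation}\label{M}
M_t=\int_0^t\sigma_s\,dB_s+(x\ind_{-1\le x<0})*(\mu-\nu)_t
\end{equation}
has no positive jumps, and $d\langle M\rangle_t\le\Lambda_t\,dt$. Its scaled increments are denoted by
\begin{equation}\label{Z}
Z_i=\sqrt n\,\big(M_{i/n}-M_{(i-1)/n}\big).
\end{equation}

\section{THE CLUSTERING CRITERION}\label{sec:ecf}

\subsection{Empirical Cross-over Function}

It is convenient to count ranks from the top. Let $V_1\ge\dots\ge V_n$ be the ordered increments and $\bar W$ their mean. For $1\le j\le n-1$ put
\[
U_j=\frac1j\sum_{i\le j}V_i,\qquad L_j=\frac1{n-j}\sum_{i>j}V_i,\qquad D_n(j)=U_j+L_j-V_j-V_{j+1}.
\]
In the notation of \citet{BPD}, $D_n(j)$ is the ECF $G_n$ evaluated at $(n-j-1)/n$. We also record where the cut lies between the two cluster centers:
\[
T_n(j)=\frac{(V_j+V_{j+1})/2-L_j}{U_j-L_j}\in[0,1],
\]
with $T_n(j)=1$ if all increments are equal. This ratio is invariant under changes of location and scale, and $D_n(j)>0$ if and only if $T_n(j)<1/2$. Substituting $L_j=(n\bar W-jU_j)/(n-j)$ gives
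\begin{equation}\label{ident}
T_n(j)=\frac jn+\Big(1-\frac jn\Big)\frac{(V_j+V_{j+1})/2-\bar W}{U_j-\bar W}.
\end{equation}

\subsection{Empirical split point}

Define
\[
J_n=\min\{j:D_n(j)>0\},\qquad p_n=1-J_n/n,
\]
with $J_n=n$ if the set is empty. Unless some $D_n(j)$ is exactly zero, $p_n$ is the empirical split point of \citet{BPD}. Since $D_n(1)=L_1-V_2\le0$, we have $J_n\ge2$. The \emph{upper cluster} $C_n$ is the set of indices of the $J_n-1$ largest increments, ties being broken by index.

The criterion has a counterpart for a sequence $x=(x_1\ge x_2\ge\dots\ge0)$ with $x_1>0$. Put
\[
d_j=\frac1j\sum_{i\le j}x_i-x_j-x_{j+1},\quad j^-(x)=\min\{j\ge2:d_j\ge0\},\quad j^+(x)=\min\{j:d_j>0\}.
\]

\begin{lemma}\label{seq}
If $\sum_jx_j^2<\infty$, then $2\le j^-(x)\le j^+(x)\le\exp\big(8\sum_jx_j^2/x_1^2\big)$. If exactly $m$ terms are positive, then also $j^+(x)\le m+1$.
\end{lemma}

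\begin{remark}
The exponent $2$ is critical. For $x_j=j^{-1/2}$ we have $\sum_{i\le j}x_i\le2\sqrt j-1$ and $x_j+x_{j+1}\ge2j^{-1/2}-\frac12j^{-3/2}$, so every $d_j$ is negative. Stopping this sequence after $m$ terms gives $j^-\ge m\ge\exp(\sum_jx_j^2-1)$. The exponential in the lemma is therefore unavoidable. The same exponent is known to be critical for two-means clustering of independent Pareto data; see \citet{BJZ}.
\end{remark}

\section{TEST FOR JUMPS}\label{sec:test}

For fixed $j$ the order statistic $V_j$ converges to $h_j$, so Lemma \ref{seq} will produce a cross-over whenever $N\ge1$. The harder task is to exclude one when $N=0$. A cross-over near the top requires the increments above some level $x$ to average about $2x$. Now a martingale without positive jumps can end above $2x$ only by passing through $x$. From that moment its remaining movement, on the scale (\ref{Z}), has bounded variance. When $x$ is large, most increments that reach $x$ should therefore end relatively close to it. The next lemma makes this precise for all levels at once, which matters because the relevant level depends on the data.

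\begin{lemma}\label{excess}
Let $M$ be any square-integrable martingale on $[0,1]$ without positive jumps such that $\langle M\rangle_t-\langle M\rangle_s\le K(t-s)$ for all $s\le t$, where $K$ is a constant. Define $Z_i$ by (\ref{Z}). Let $S\subset\{1,\dots,n\}$ be deterministic, $0<\eps<1$ and $x_0>0$. With probability at least $1-10^5K/(\eps^3x_0^2)$,
\[
\sum_{i\in S}(Z_i-x)_+\le\eps x\,\#\{i\in S:Z_i>x\}\qquad\text{for all }x\ge x_0 .
\]
\end{lemma}

This is an empirical, martingale version of the mean excess condition (4.1) of \citet{BPDa}, which concerns the population criterion. We also need many increments to lie above $x_0$.

\begin{lemma}\label{bulk}
Assume $A1$--$A2$ and let $M$ be as in (\ref{M}). For every $x>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(\#\{i:Z_i>x\}<\delta n\big)=0 .
\]
\end{lemma}

We can now state the main result, in which $h=(h_j)$.

\begin{theorem}\label{main}
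\begin{enumerate}
\item Let $X$ be any semimartingale. Almost surely on $\{N\ge1\}$, for all large $n$,
\[
j^-(h)\le n(1-p_n)\le j^+(h)\le\exp\Big(8\sum_jh_j^2/h_1^2\Big),
\]
and $I_i$ contains a positive jump for every $i\in C_n$.
\item Assume $A1$--$A2$. For every $\eps>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(N=0,\ \min_{j\le\delta n}T_n(j)<1-\eps\Big)=0 .
\]
In particular, $\lim_{\delta\downarrow0}\limsup_nP(N=0,\ p_n\ge1-\delta)=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m\ge2$ equal jumps, $j^-=m$ and $j^+=m+1$; for a single jump both equal $2$. Part 1 thus contains Theorem 3 of \citet{BPD}, with ranks indexed as in its proof, and Theorem \ref{sharp} below shows that $J_n=m+1$ in their model. For a L\'evy process with an atomless L\'evy measure, $d_j=0$ with $j\ge2$ is a nontrivial linear relation among the points of a diffuse Poisson process and has probability zero. In that case $n(1-p_n)\to j^+(h)$ almost surely on $\{N\ge1\}$.
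\end{remark}

Fix integers $k_n\to\infty$ with $k_n/n\to0$, for instance $k_n=\lfloor n/\log n\rfloor$, and put
\[
T_n=\min_{j\le k_n}T_n(j).
\]
Let $T_n^-$ be the same statistic computed from $-X$. For a cut-off $\kappa\in[1/2,1)$ the decision rule is
\begin{equation}\label{rule}
\text{declare a positive jump if }T_n<\kappa,\qquad\text{declare a negative jump if }T_n^-<\kappa .
\end{equation}
For $\kappa=1/2$ the first condition is simply $n(1-p_n)\le k_n$. By Theorem \ref{main}, $T_n\to1$ in probability on $\{N=0\}$, and $T_n<1/2$ eventually on $\{N\ge1\}$. Applying this to $X$ and $-X$ gives the following.

\begin{corollary}\label{test}
Under $A1$--$A2$, with probability tending to one, rule (\ref{rule}) decides correctly both whether the path has a positive jump and whether it has a negative jump.
\end{corollary}

One split need not isolate all jumps of unequal sizes. For $h=(10,1,1,0,\dots)$ we have $j^-=j^+=2$, and the upper cluster consists of the largest jump alone. We therefore repeat the split. In each round, compute $J_n$ and $C_n$ from the current data. If $J_n>k_n$, stop. Otherwise flag the indices in $C_n$, replace these entries by zero and continue, for at most $n$ rounds. Let $\widehat S_n$ be the set of flagged indices, and let $S_n=\{i:I_i\text{ contains a positive jump}\}$.

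\begin{theorem}\label{repeat}
For any semimartingale, almost surely, each positive jump lies in a flagged interval for all large $n$. Under $A1$--$A2$ we have moreover $P(N<\infty,\ \widehat S_n\ne S_n)\to0$. Consequently $\#\widehat S_n\to N$ in probability in $\{0,1,\dots,\infty\}$.
\end{theorem}

\section{BEHAVIOR IN SPECIFIC MODELS}\label{sec:power}

\subsection{Accuracy in the absence of jumps}

\citet{BPD} compare $p_n$ with $1/2$. This comparison is tied to constant volatility. Let $X=\int\sigma\,dB$, with $\sigma=1$ on $[0,0.1]$ and $\sigma=0.01$ afterwards. The empirical law of the $\sqrt nW_i$ and its truncated means converge to those of $0.1N(0,1)+0.9N(0,10^{-4})$. A cut at $0.1$ leaves a fraction $0.046$ above it, with cluster centers $0.863$ and $-0.042$. The limiting criterion there is about $0.62>0$. Hence $P(p_n\ge0.95)\to1$ although the path is continuous. This is why (\ref{rule}) looks at the order of magnitude of $1-p_n$.

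Boundedness in $A1$ cannot be replaced by integrability of all powers of $\sigma$. Let $n_l=\lceil\exp(\exp(3^l))\rceil$, and let $\sigma_t=\log n_l$ on $(1/n_l,2/n_l]$ for $l\ge1$ and $\sigma_t=1$ elsewhere. Then $\sigma\in L^p$ for all $p<\infty$. For $X=\int\sigma\,dB$ and $n=n_l$, the variable $\sqrt nW_2$ has standard deviation $\log n$. All other scaled increments have standard deviation $O((\log n)^{1/3})$, so their largest modulus is $O_P((\log n)^{5/6})$. Thus $P(W_2>0,\ J_n=2)\to1/2$ along $n_l$.

\subsection{Power against small jumps}\label{sec:small}

Let $X^0$ satisfy $A1$--$A2$ with $F=0$, and put
\[
\sigma^*=\esssup_t|\sigma_t|,\qquad u_n=\sigma^*\sqrt{2\log n/n}.
\]
Let $S_n$ now be a deterministic set of $m_n\ge1$ indices. We add a jump of size $h^{(n)}>0$ to $X^0$ in each interval $I_i$, $i\in S_n$. Jump times independent of $X^0$ and its coefficients are covered by conditioning. We assume that
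\[
h^{(n)}/u_n\overset{P}\to a,\qquad \log m_n/\log n\to\gamma\in[0,1),\qquad k_n\ge2m_n,
\]
and that either $m_n=m$ is fixed or $m_n\to\infty$. Put
\[
w=\sqrt{1-\gamma},\qquad q=\lim_n\frac{m_n}{m_n+1}.
\]
The next lemma locates the order statistics of the noise. In it, $Y_i=\sqrt n(X^0_{i/n}-X^0_{(i-1)/n})$ and $u=\sqrt n\,u_n$.

\begin{lemma}\label{order}
Let $r_n\ge1$ be integers with $\log r_n/\log n\to\theta\in[0,1)$.
\begin{enumerate}
\item Let $A_n$ be deterministic index sets with $r_n\le\#A_n\le n^{\beta+o(1)}$. Then $\sum_{i\in A_n}|Y_i|=O_P(\#A_n)$, and the $r_n$-th largest of the $|Y_i|$, $i\in A_n$, is at most $(\sqrt{\beta-\theta}+o_P(1))u$.
\item Under $A3$, the $r_n$-th largest of the $Y_i$, $i\notin S_n$, equals $(\sqrt{1-\theta}+o_P(1))u$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{sharp}
In this setting assume $A3$ and $0<a<\infty$.
\begin{enumerate}
\item We have
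\[
T_n\overset{P}\to\tau=\frac1{1+q\,(a/w-1)_+}.
\]
So $P(J_n\le k_n)$ tends to $0$ if $a<w(1+1/q)$ and to $1$ if $a>w(1+1/q)$. The bound $T_n\le\tau+o_P(1)$ holds without $A3$.
\item If $a>w(1+1/q)$, then $\#(C_n\,\triangle\,S_n)/m_n\overset{P}\to0$.
\item $P(C_n=S_n)$ tends to $0$ if $a<1+1/q$, and to $1$ if $a>1+1/q$. The latter also holds for $a=\infty$.
\end{enumerate}
\end{theorem}

The model of \citet{BPD} is the case of constant $\sigma$, fixed $m$ and $a=\infty$. For $m$ jumps, their conclusion persists down to the size $(2+1/m)u_n$ and fails below it. For $n^\gamma$ jumps with $0<\gamma<1$ there are three phases. No cross-over occurs near the top if $a<2\sqrt{1-\gamma}$. The upper cluster is almost, but not exactly, the set of jumps if $2\sqrt{1-\gamma}<a<2$. It is exactly that set if $a>2$.

\begin{remark}\label{optimal}
For one jump, rule (\ref{rule}) has power tending to one as soon as $a>2/\kappa-1$, under $A1$--$A2$ alone. This constant is $3$ for the ECF and decreases to $1$ as $\kappa\uparrow1$. It is well known that $1$ cannot be improved, even if $X^0=B$. Indeed, for a uniformly chosen interval the likelihood ratio is $\mathcal L=n^{-1}\sum_i\exp(auY_i-a^2u^2/2)$. For independent centered variables and $1<p\le2$ one has $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ \citep{vBE}. Hence $E|\mathcal L-1|^p\le8n^{(p-1)(pa^2-1)}$ under the null, which tends to zero for a suitable $p$ if $a<1$.

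For $n^\gamma$ jumps, letting $\kappa\uparrow1$ reaches $a=\sqrt{1-\gamma}$. This is the known boundary for recovering most of a sparse Gaussian mean vector \citep{GJWY}. If $\gamma>0$ and the volatility is constant, detection without recovery is possible below it \citep{ingster,DJ}, and part 1 shows that rule (\ref{rule}) does not achieve this.
\end{remark}

\section{CONCLUDING REMARKS}\label{sec:end}

Under $A1$--$A2$, the presence of a positive jump is asymptotically equivalent to the presence of a small upper cluster of increments. Square summability of the jumps creates the cluster. The impossibility of skipping a level without jumping rules it out otherwise. Neither mechanism involves the regularity of the volatility or the activity of the jumps.

The results have limits. The size of the test tends to zero rather than to a prescribed level, and the limits are taken for each fixed process, with no claim of uniformity. We have not studied finite-sample behavior or microstructure noise. Finally, the scale in Theorem \ref{sharp} is set by the largest volatility on $[0,1]$. When the volatility is regular enough to be estimated locally, a test such as that of \citet{LM} can find smaller jumps in quiet periods.

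\section{APPENDIX}

We use one localization throughout. For a constant $K$, the process $M^K=\int\ind_{\Lambda_t\le K}\,dM_t$ satisfies the hypotheses of Lemma \ref{excess}. On $\{\esssup_t\Lambda_t\le K\}$ we have $\langle M-M^K\rangle_1=0$, so $M^K=M$ almost surely there. By $A1$ the probability of this event tends to one as $K\to\infty$. We also use that changing every entry of a sample by at most $e$ changes every order statistic by at most $e$.

\subsection{Proof of Lemma \ref{seq}:}

Since $d_1=-x_2\le0$, we have $2\le j^-\le j^+$. If exactly $m$ terms are positive, then $d_{m+1}>0$. Now let $s_j=x_1+\dots+x_j$ and suppose that $d_j\le0$ for all $j\le r$. Then $x_j\ge s_j/(2j)$ for $j\le r$. For $2\le j\le r$ it follows that
\[
s_j\ge\frac{2j}{2j-1}\,s_{j-1}\ge\sqrt{\frac{j+1}j}\;s_{j-1},
\]
because $(j+1)(2j-1)^2=4j^3-3j+1\le4j^3$. Therefore $s_j\ge x_1\sqrt{(j+1)/2}$ and $x_j^2\ge x_1^2/(8j)$ for $j\le r$. Summing gives $\sum_jx_j^2\ge x_1^2\log(r+1)/8$. Hence $j^+$ is finite, and the choice $r=j^+-1$ gives the bound. \qed

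\subsection{Proof of Lemma \ref{excess}:}

\emph{One level.} Fix $y>0$. Let $\rho_i$ be the first time $t\in[(i-1)/n,i/n]$ at which $\sqrt n(M_t-M_{(i-1)/n})\ge y$, and let $\rho_i=i/n$ if there is none. Let $H_i=1$ if $i\in S$ and such a time exists, and $H_i=0$ otherwise. Then $H_i$ is $\mathcal F_{\rho_i}$-measurable. As $M$ has no positive jumps, the level is hit exactly. Thus
\[
\xi_i:=H_i(Z_i-y)=H_i\sqrt n\,(M_{i/n}-M_{\rho_i}),\qquad E(\xi_i^2\mid\mathcal F_{\rho_i})\le KH_i .
\]
Put $r_i=H_1+\dots+H_i$ and $\zeta_i=|\xi_i|-E(|\xi_i|\mid\mathcal F_{\rho_i})$. We follow the weighting argument of \citet{HR}. Since $\rho_i\le i/n\le\rho_{i+1}$, with $\rho_{n+1}=1$, the sums $R_k=\sum_{i\le k}\zeta_i/(r_i\vee1)$ form a martingale with respect to $(\mathcal F_{\rho_{k+1}})$, and
\[
ER_n^2\le K\,E\sum_i\frac{H_i}{(r_i\vee1)^2}\le K\sum_{l\ge1}l^{-2}\le2K .
\]
Doob's inequality gives $E\max_kR_k^2\le8K$. Summation by parts gives $|\sum_i\zeta_i|\le2r_n\max_k|R_k|$; both sides vanish if $r_n=0$. Consequently
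\begin{equation}\label{onelevel}
\sum_i|\xi_i|\le r_n\,\Xi(y),\qquad\Xi(y):=\sqrt K+2\max_k|R_k|,\qquad E\,\Xi(y)^2\le45K .
\end{equation}

\emph{All levels.} Let $\eta=\eps/4$ and $y_l=(1+\eta)^lx_0$ for $l\ge1$. By Markov's inequality, the probability that $\Xi(y_l)>\eta y_l/8$ for some $l$ is at most
\[
\sum_{l\ge1}\frac{45\cdot64\,K}{\eta^2y_l^2}\le\frac{1440K}{\eta^3x_0^2}\le\frac{10^5K}{\eps^3x_0^2}.
\]
Suppose this does not happen. Given $x\ge x_0$, choose $y=y_l$ with $(1+\eta)x\le y<(1+\eta)^2x$. Then $\eta x\le y-x\le3\eta x$ and $\Xi(y)\le\eta x/2$. Write $c(x)=\#\{i\in S:Z_i>x\}$. Each index with $H_i=1$ and $Z_i\le x$ has $|\xi_i|\ge\eta x$. By (\ref{onelevel}) there are at most $r_n/2$ such indices, so $r_n\le2c(x)$. Finally, $i\in S$ and $Z_i>y$ imply $H_i=1$. Hence
\[
\sum_{i\in S}(Z_i-x)_+\le(y-x)\,c(x)+\sum_i|\xi_i|\le3\eta x\,c(x)+\eta x\,c(x)=\eps x\,c(x).\qquad\qed
\]

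\subsection{Proof of Lemma \ref{bulk}:}

Let $g(s)=P(s\xi>x+2)$, where $\xi$ is standard normal. This function is bounded, continuous and positive for $s\ne0$. By $A2$, $\int_0^1g(\sigma_t)dt>0$ almost surely. It therefore suffices to show, under $A1$, that for every $\eta>0$
\begin{equation}\label{lln}
P\Big(n^{-1}\#\{i:Z_i>x\}<\int_0^1g(\sigma_t)\,dt-\eta\Big)\to0 .
\end{equation}
By localization we may assume $\Lambda_t\le K$.

Split the jump part of $M$ into the compensated jumps in $(-\alpha,0)$ and those in $[-1,-\alpha]$. For the first part, the expected average of the squared scaled increments is $E\int_0^1\int_{(-\alpha,0)}z^2F_t(dz)dt$. This tends to zero with $\alpha$ by dominated convergence. The second part has finitely many jumps and a drift bounded by $K/\alpha$. Hence the fraction of indices at which the jump part of $Z_i$ exceeds $1$ in modulus tends to zero in probability.

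Next take a bounded simple predictable process $\sigma'$ with $E\int_0^1(\sigma_t-\sigma'_t)^2dt\le\alpha$. The expected fraction of indices with $|\sqrt n\int_{I_i}(\sigma-\sigma')dB|>1$ is at most $\alpha$. On each of the finitely many time intervals where $\sigma'$ is constant, the variables $\sqrt n\int_{I_i}\sigma'dB$ equal that constant times i.i.d.\ standard normal variables independent of it. So the fraction of them exceeding $x+2$ converges in probability to $\int_0^1g(\sigma'_t)dt$. As $\alpha\to0$, this integral converges in probability to $\int_0^1g(\sigma_t)dt$. This proves (\ref{lln}). \qed

\subsection{Proof of Theorem \ref{main}:}

\emph{Part 1.} Fix a c\`adl\`ag path with $h_1>0$ and $\sum_jh_j^2<\infty$. For $\eta>0$ it has finitely many jumps of modulus greater than $\eta$. For large $n$ these lie in different intervals $I_i$, and the corresponding increments converge to them. All other increments are eventually at most $2\eta$ in modulus. Hence $V_j\to h_j$ for each fixed $j$. If $h_j>0$, the interval of rank $j$ eventually contains a jump of size $h_j$. Also $L_j=(X_1-X_0-jU_j)/(n-j)\to0$.

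It follows that $D_n(j)\to d_j$, computed from $h$. For large $n$ we thus have $D_n(j^+)>0$ and $D_n(j)<0$ for $2\le j<j^-$. Since $D_n(1)\le0$, this gives $j^-\le J_n\le j^+$. Lemma \ref{seq} gives the exponential bound. It also gives $J_n-1\le N$, which proves the assertion about $C_n$.

\emph{Part 2.} We prove a stronger statement, needed for Theorem \ref{repeat}. Let $W_i^\circ=0$ if $I_i$ contains a positive jump and $W_i^\circ=W_i$ otherwise. Let $T_n^\circ(j)$ be computed from $W^\circ$. We claim that for every $\eps>0$
\begin{equation}\label{strong}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(N<\infty,\ \min_{j\le\delta n}T^\circ_n(j)<1-\eps\Big)=0 .
\end{equation}
On $\{N=0\}$ we have $W^\circ=W$, so this implies part 2.

\emph{Step 1: reduction to $M$.} Fix an integer $r$ and $\eta>0$. Let $\rho$ be the minimum of $1$ and the time of the $(r+1)$-th jump greater than $\eta$. By compensation, $E\,\nu([0,\rho]\times(\eta,\infty))\le r+1$. On $\{N\le r\}$ we have $\rho=1$. Letting $\eta\downarrow0$ gives
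\[
E\big[\ind_{N\le r}\,\nu([0,1]\times(0,\infty))\big]\le r+1 .
\]
So $\int_0^1F_t((0,\infty))dt<\infty$ almost surely on $\{N<\infty\}$. On this event the compensated sum of the jumps in $(0,1]$ is the difference of a finite sum and a finite integral. Therefore
\[
X_t=X_0+M_t+\int_0^tb'_s\,ds+Q_t,\qquad b'_t=b_t-\int_{(0,1]}z\,F_t(dz).
\]
Here $Q$ is the sum of the finitely many jumps that are positive or less than $-1$. By the Cauchy--Schwarz inequality, $(b_t-b_t')^2\le\Lambda_tF_t((0,1])$. Thus $b'\in L^2[0,1]$, and
\begin{equation}\label{drift}
e_n:=\max_i\sqrt n\int_{I_i}|b'_t|\,dt\le\max_i\Big(\int_{I_i}b_t'^2\,dt\Big)^{1/2}\to0 .
\end{equation}

Put $y_i=\sqrt nW_i^\circ$. The mean $\bar y$ tends to zero, since $\sum_iW^\circ_i$ is bounded. If $Q$ does not jump in $I_i$, then $|y_i-Z_i|\le e_n$. If it does, then $y_i\le0$ for large $n$, because either $y_i=0$ or $W_i$ is close to a jump less than $-1$. Use superscripts $y$ and $Z$ for the order statistics and upper means of the two samples. If $Q$ has at most $r$ jumps and $n$ is large, then
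\begin{equation}\label{sandwich}
V^Z_{j+r}-e_n\le V_j^y\le V^Z_j+e_n\qquad\text{whenever }V^Z_{j+r}>e_n .
\end{equation}

\emph{Step 2: no gaps.} Fix $\alpha>0$ and make the following choices in order.
\begin{itemize}
\item Choose $K$ and $r$ such that, outside an event of probability $\alpha$, $\esssup_t\Lambda_t\le K$ and, on $\{N<\infty\}$, $Q$ has at most $r$ jumps.
\item Choose $\eta\in(0,1)$ with $(1+\eta)^{-r-1}>1-\eps$.
\item Choose $x_0\ge1$ with $10^5K/(\eta^3x_0^2)\le\alpha$.
\item By Lemma \ref{bulk}, choose $\delta>0$ such that $\limsup_nP(V^Z_{\lceil2\delta n\rceil}\le x_0)\le\alpha$.
\end{itemize}
Apply Lemma \ref{excess} to $M^K$, with $S=\{1,\dots,n\}$ and $\eta$ in place of $\eps$. Outside events of total probability at most $3\alpha+o(1)$, we may take $x=V^Z_{j+1}>x_0$ in that lemma for every $j\le\delta n+r$. Its left side is then $j(U_j^Z-V^Z_{j+1})$, and the count on its right side is at most $j$. So
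\[
V_j^Z\le U_j^Z\le(1+\eta)V^Z_{j+1},\qquad j\le\delta n+r .
\]
Iterating gives $U^Z_j\le(1+\eta)^{r+1}V^Z_{j+r+1}$ for $j\le\delta n$. By (\ref{sandwich}), for these $j$,
\[
U_j^y\le(1+\eta)^{r+1}(V^y_{j+1}+e_n)+e_n,\qquad V^y_{j+1}\ge1-e_n .
\]
The last fraction in (\ref{ident}) is at most one, so $T_n^\circ(j)$ is at least that fraction. Hence, uniformly in $j\le\delta n$,
\[
T_n^\circ(j)\ge\frac{V^y_{j+1}-\bar y}{U^y_j-\bar y}\ge(1+\eta)^{-r-1}-o(1).
\]
The $\limsup$ in (\ref{strong}) is therefore at most $3\alpha$, for this $\delta$ and all smaller ones. \qed

\subsection{Proof of Theorem \ref{repeat}:}

Fix a path. For a finite set $\mathcal P$ of times of positive jumps, let $W^{\mathcal P}$ be the data with zeros in the intervals that meet $\mathcal P$. Its $j$-th largest entry converges to the $j$-th largest positive jump outside $\mathcal P$, and its sum is bounded. Suppose some positive jump lies outside $\mathcal P$. The proof of Theorem \ref{main}, part 1, then applies to $W^{\mathcal P}$. For large $n$, a round started from $W^{\mathcal P}$ does not stop the procedure. Each interval it flags contains a positive jump from a finite set that depends on $\mathcal P$ but not on $n$. One of these intervals contains a jump of the largest remaining size.

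By induction on $l$, as long as positive jumps remain, the data after $l$ rounds are $W^{\mathcal P}$ with $\mathcal P$ in a finite family independent of $n$. The preceding statements thus hold in the first $l$ rounds for all large $n$. If there are $l$ jumps at least as large as a given positive jump, that jump is flagged within $l$ rounds. This is the first assertion, and it gives $\#\widehat S_n\to\infty$ on $\{N=\infty\}$.

If $N<\infty$, then for large $n$ the flagged set is exactly $S_n$ after at most $N$ rounds, and the data are then $W^\circ$. Since $k_n/n\to0$, (\ref{strong}) shows that the probability of $\{N<\infty\}$ together with a further round tends to zero. \qed

\subsection{Proof of Lemma \ref{order}:}

As in (\ref{drift}), $\max_i|Y_i-Z_i|\to0$, so we may work with $Z_i=\sqrt n\int_{I_i}\sigma\,dB$. If $|\sigma|\le s$ for a constant $s$, then $E|Z_i|\le s$, and the exponential martingale inequality gives
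\begin{equation}\label{gauss}
P(|Z_i|>x)\le2\exp\big(-x^2/(2s^2)\big).
\end{equation}

\emph{Part 1.} Fix $\eta>0$. On $\{\sigma^*\le s\}$ we may replace $\sigma$ by $\sigma\ind_{|\sigma|\le s}$. The bound on the sum follows at once. By (\ref{gauss}) and Markov's inequality, the probability that at least $r_n$ of the $|Z_i|$, $i\in A_n$, exceed $s\sqrt{2(\beta-\theta+\eta)\log n}$ is at most $n^{-\eta+o(1)}$. Apply this on the events $\{s/(1+\eta)<\sigma^*\le s\}$, where $s$ is an integer power of $1+\eta$. Finitely many of these events have total probability arbitrarily close to one. Letting $\eta\downarrow0$ proves the claim.

\emph{Part 2.} The upper bound is part 1 with $\beta=1$. For the lower bound fix $\eta\in(0,1)$. By left-continuity, the events
\[
\big\{|s|\ge(1-\eta)\sigma^*,\ \ |\sigma_t-s|\le\eta|s|\text{ for all }t\in[t_1,t_2]\big\},
\]
with rational $s\ne0$ and rational $t_1<t_2$, cover the sample space up to a null set. It suffices to work on one of them. There, for $I_i\subset[t_1,t_2]$,
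\[
Z_i=|s|\,g_i+\sqrt n\int_{I_i}(\sigma_t-s)\ind_{|\sigma_t-s|\le\eta|s|}\,dB_t,
\]
where the $g_i$ are i.i.d.\ standard normal. By (\ref{gauss}), with probability at least $1-2n^{-3}$ all the integral terms are at most $2\eta|s|\sqrt{2\log n}$ in modulus. Since $m_n=o(n)$, the number of these $i\notin S_n$ with $g_i>(1-\eta)\sqrt{2(1-\theta)\log n}$ is binomial with mean $n^{1-(1-\eta)^2(1-\theta)+o(1)}$. The exponent exceeds $\theta$, so this number exceeds $r_n$ with probability tending to one. The $r_n$-th largest value is then at least $|s|\{(1-\eta)\sqrt{1-\theta}-2\eta\}\sqrt{2\log n}$. Let $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{sharp}:}

Multiply all increments by $\sqrt n$, and write $m=m_n$, $S=S_n$ and $h=\sqrt n\,h^{(n)}$. The data are $y_i=Y_i+h\ind_{i\in S}$, and $V_j,U_j,L_j,D_n(j)$ now refer to them. Until Step 5 let $a<\infty$. Then the mean of the data is $mh/n+o_P(1)=o_P(1)$. Since $y_i\ge Y_i$, Lemma \ref{bulk} gives $V_{k_n+1}\to\infty$ in probability. By (\ref{ident}), uniformly in $j\le k_n$,
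\begin{equation}\label{Tsimple}
T_n(j)=\frac{V_j+V_{j+1}}{2U_j}+o_P(1).
\end{equation}

\emph{Step 1: a bound for the upper mean.} We show that, uniformly in $j\le k_n$,
\begin{equation}\label{Ubound}
\frac{U_j}{V_{j+1}}\le1+\min\Big(1,\frac mj\Big)\Big(\frac h{V_{j+1}}-1\Big)_++o_P(1).
\end{equation}
Fix $\eps\in(0,1)$. After localization, choose $x_0$ so large that the conclusion of Lemma \ref{excess} holds for both $S$ and its complement with probability as close to one as desired. Put $z_i=Z_i+h\ind_{i\in S}$. For $x\ge x_0$ let $x'=\max(x-h,x_0)$, so that $x'\le x$. For $i\in S$,
\[
(z_i-x)_+\le(h+x_0-x)_+\ind_{z_i>x}+(Z_i-x')_+,
\]
and $Z_i>x'$ implies $z_i>x$. Use the lemma at level $x'$ on $S$ and at level $x$ on its complement. This gives
\[
\sum_i(z_i-x)_+\le\eps x\,\#\{i:z_i>x\}+(h+x_0-x)_+\,\#\{i\in S:z_i>x\}.
\]
Take for $x$ the $(j+1)$-th largest $z_i$. With probability tending to one it exceeds $x_0$ for all $j\le k_n$. The two counts are then at most $j$ and $\min(j,m)$. Since $\max_i|y_i-z_i|\to0$, we obtain
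\[
U_j\le(1+\eps)V_{j+1}+x_0+\min(1,m/j)(h-V_{j+1})_++o_P(1).
\]
Dividing by $V_{j+1}\ge V_{k_n+1}$ proves (\ref{Ubound}), as $\eps$ is arbitrary.

\emph{Step 2: lower bound for $T_n$.} For $j\le m\log n$, Lemma \ref{order} with $\theta=\gamma$ gives $V_{j+1}\ge(w-o_P(1))u$. For $m\log n<j\le k_n$ we have $mh/(jV_{j+1})\le h/(V_{k_n+1}\log n)=o_P(1)$. By (\ref{Tsimple}) and (\ref{Ubound}), uniformly in $j\le k_n$,
\[
T_n(j)\ge\big\{1+\min(1,m/j)\,(a/w-1)_+\big\}^{-1}-o_P(1).
\]
This gives $T_n(j)\ge\tau-o_P(1)$ except when $m$ is fixed, $a>1$ and $j\le m$. In that case Lemma \ref{order} shows that $V_1,\dots,V_m$ equal $(a+o_P(1))u$ and that $V_{m+1}=(1+o_P(1))u$. So $T_n(j)\to1$ for $j<m$, and $T_n(m)\to(a+1)/(2a)$. The last value is at least $\tau=(m+1)/(ma+1)$, because
\[
(a+1)(ma+1)-2a(m+1)=(ma-1)(a-1)\ge0 .
\]

\emph{Step 3: upper bound for $T_n$.} This step does not use $A3$. Since $T_n\le1$, we may assume $a>w$. Let $r=1$ if $m$ is fixed, and $r=\lceil\eta m\rceil$ with $\eta\in(0,1)$ otherwise. Put $j=m+r\le k_n$. At least $r$ of the $j$ largest entries have indices outside $S$. Hence $V_j\le(w+o_P(1))u$ by part 1 of Lemma \ref{order}. The same part gives
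\[
jU_j\ge\sum_{i\in S}y_i+rV_j=(a+o_P(1))mu+rV_j .
\]
By (\ref{Tsimple}),
\begin{equation}\label{Tup}
T_n(m+r)\le\frac{V_j}{U_j}+o_P(1)\le\frac{(m+r)w}{ma+rw}+o_P(1).
\end{equation}
For fixed $m$ the last fraction equals $\tau$. Otherwise it converges to $(1+\eta)w/(a+\eta w)$, which tends to $\tau=w/a$ as $\eta\downarrow0$. Since $J_n\le k_n$ if and only if $T_n<1/2$, part 1 is proved.

\emph{Step 4: part 2.} For fixed $m$ we have $w=1$, and the claim follows from part 3. Let $m\to\infty$ and $a>2w$. For small $\eta$, (\ref{Tup}) gives $J_n\le m+\lceil\eta m\rceil$ with probability tending to one. Since $\sum_{i\in S}|Y_i|=O_P(m)$ and $u\to\infty$, for each $\eps>0$ all but $o_P(m)$ indices $i\in S$ have $y_i>(a-\eps)u$. Thus $V_{j+1}\ge(a-o_P(1))u$ uniformly in $j\le(1-\eta)m$. By (\ref{Tsimple}) and (\ref{Ubound}), $T_n(j)\to1$ uniformly over these $j$. Hence $J_n/m\to1$ in probability.

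Now fix $v\in(w,a)$ and let $\mathcal E=\{i:y_i>vu\}$. We have just seen that $\#(S\setminus\mathcal E)=o_P(m)$. Lemma \ref{order} with $r_n=\lceil\eta m\rceil$, for arbitrary $\eta>0$, gives $\#(\mathcal E\setminus S)=o_P(m)$. One of the sets $\mathcal E$ and $C_n$ contains the other, and both have $m+o_P(m)$ elements. This proves part 2.

\emph{Step 5: part 3.} Now $a=\infty$ is allowed. Let $\mathcal G$ be the event that $S$ indexes the $m$ largest entries. On $\mathcal G$, Lemma \ref{order} gives
\[
U_m=h+O_P(1),\qquad V_m\ge h-(\sqrt\gamma+o_P(1))u,\qquad V_{m+1},V_{m+2}=(1+o_P(1))u .
\]
Also $L_m$ and $L_{m+1}$ are $o_P(1)$ on $\mathcal G$, because $\sum_iY_i=O_P(\sqrt n)$ and $\sum_{i\in S}|Y_i|=O_P(m)$. Therefore, on $\mathcal G$,
\begin{equation}\label{Dm}
\frac{D_n(m)}u\le-(1-\sqrt\gamma)+o_P(1),\qquad\frac{D_n(m+1)}u=\frac m{m+1}\Big(\frac hu-1\Big)-1+o_P(1).
\end{equation}
The event $\{C_n=S\}$ requires $\mathcal G$ and $D_n(m+1)>0$. Its probability thus tends to zero if $a<1+1/q$.

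Let $a>1+1/q$. Then $a>2$, so $a-\sqrt\gamma>1$, and Lemma \ref{order} gives $P(\mathcal G)\to1$. By (\ref{Dm}), $D_n(m)<0<D_n(m+1)$ with probability tending to one. It remains to treat $j<m$, where $V_{j+1}\ge V_m$. If $a<\infty$, then (\ref{Tsimple}) and (\ref{Ubound}) give
\[
T_n(j)\ge(a-\sqrt\gamma)/a-o_P(1)
\]
uniformly in $j<m$, and $(a-\sqrt\gamma)/a>1/2$. If $a=\infty$, then $U_j$, $V_j$ and $V_{j+1}$ equal $h(1+o_P(1))$ uniformly in $j<m$. Moreover $L_j$ is at most the overall mean $mh/n+o_P(1)$, so $D_n(j)\le-h(1-o_P(1))$. In both cases $J_n=m+1$ and $C_n=S$ with probability tending to one. \qed

\end{document}
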